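# Covariant priors and the cost of an unspecified measurand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariant prior is chosen once, and its posterior is propagated to every measurand. The Stein and Neyman–Scott paradoxes show that this can fail when the parameters are many. This paper determines the extent of the failure in every full $k$-parameter exponential family whose sufficient statistic has a log-concave density. For all measurands at once, and any metric loss bounded by one, the expected error of the Jeffreys posterior from $n\ge C\sqrt k$ observations is at most twice the minimax error from $m$ observations, plus $Cm\sqrt k/n$. The constant $C$ is absolute. Conversely, in each of these families, the posterior of any prior is wrong with high probability about some measurand that $O(1+n/\sqrt k)$ observations suffice to estimate. Hence, leaving the measurand unspecified costs a factor of order $\sqrt k$ in the sample size, and the Jeffreys rule attains this order.

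## 1. Introduction

In metrology, the result of one measurement is the input of others, whose measurands are often unknown when the data are analysed. This is a reason to report one posterior distribution and derive all the others by changes of variables. The Jeffreys rule does so [Jeffreys 1946]. With many parameters, however, it can place almost all the posterior probability far from a measurand that is easy to estimate [Neyman and Scott 1948; Stein 1959]. Reference priors avoid this by depending on the measurand [Bernardo 1979], which has prompted a search for a single overall prior [Berger et al. 2015].

Mana and Palmisano (2015) argued for keeping covariance. They removed both paradoxes, for the two measurands at issue, by hierarchical modelling and model averaging. Their programme raises a general question: how good can one posterior be for *all* measurands, and which prior is best?

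Several negative answers are known. One plug-in estimator cannot be optimal for every functional [Bickel and Ritov 2003; Ritov et al. 2014], and continuous posteriors give high probability to some false assertions [Balch et al. 2019]. On the positive side, one plug-in estimator is competitive for symmetric properties of discrete distributions [Acharya et al. 2017]. The comparison made here, with the best estimator of each measurand, follows that idea. Bernstein–von Mises theorems allow the dimension $k$ to grow, but in general require $n\gg k^2$ or more [Belloni and Chernozhukov 2014; Katsevich 2023]. Nor do they exclude the paradoxes, since the posterior in Stein's example is exactly Gaussian. Bias corrections work in higher dimensions, but are built for one measurand [Koltchinskii and Wahl 2021].

This paper answers the question for log-concave exponential families, up to absolute constants. To match all the estimators that use $m$ observations, the Jeffreys posterior needs of the order of $m\sqrt k$ observations. Once $m$ exceeds an absolute constant, no prior needs fewer. The result includes the range $\sqrt k\ll n\ll k$, where the posterior need not be close to the true parameter in the information metric.

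The rate $m\sqrt k/n$ also occurs in sample amplification [Axelrod et al. 2022], which asks whether some randomization turns $n$ observations into $n+m$. That property does not imply the present one. Multinomial samples can be amplified at this rate, whereas their Jeffreys posterior violates our bound.

Section 2 states the results and the known inequalities that are used. Section 3 develops the geometric estimates, and sections 4 and 5 prove the upper and lower bounds. Section 6 returns to the paradoxes.

## 2. Background

### 2.1 Models and priors

Let $h\ge0$ be a log-concave function on $\mathbb R^k$ whose support has a non-empty interior $\mathcal M$. One observation $Y$, or its sufficient statistic, has the distribution

$$P_\theta(dy)=e^{\theta\cdot y-\psi(\theta)}h(y)\,dy,\qquad \theta\in\Theta=\{\psi<\infty\}\ne\emptyset. \tag{2.1}$$

We call this a *log-concave exponential family*. The set $\Theta$ is open, because integrable log-concave functions decay exponentially. Therefore the mean $\mu=\nabla\psi(\theta)$ is a diffeomorphism of $\Theta$ onto $\mathcal M$ [Brown 1986], and we use either coordinate. The Fisher information $J=\nabla^2\psi$ is the covariance of $Y$.

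Examples are Gaussian means, gamma scales with known shapes at least one, and Gaussian linear models with unknown variance and at least two residual degrees of freedom. Another is the $p$-variate Gaussian model with unknown mean and covariance, when $p+2$ vectors count as one observation.

We consider the priors

$$\pi_\alpha(d\theta)=(\det J)^\alpha\,d\theta,\qquad 0\le\alpha\le1 \tag{2.2}$$

[Hartigan 1964; Takeuchi and Amari 2005]. They are covariant, since the model fixes $\theta$ up to affine maps. They may be improper. The Jeffreys prior is $\pi_{1/2}$.

A *measurand* is a Borel map $f$ from $\Theta$ to a separable metric space with distance $d$. Its minimax error from $m$ observations is

$$R_m(f)=\inf_{\hat f}\sup_\theta\int d(\hat f,f(\theta))\,dP_\theta^m .$$

### 2.2 Results

Draw $n$ observations from $P_\theta$, and then draw $\theta'$ from the posterior. The symbols $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to both draws, so that $\mathbb P_\theta(\theta'\in S)$ is the expected posterior probability of $S$. Throughout, $C$ denotes absolute constants, which may change from line to line.

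**Theorem 1.** *In any log-concave exponential family, let the prior be $\pi_\alpha$ and let $n\ge C\sqrt k$. Then the posterior is proper and, for all $\theta\in\Theta$ and $m\ge1$,*

$$\big\|\,\mathbb E_\theta P_{\theta'}^m-P_\theta^m\,\big\|_{\rm TV}\le \Delta:=\frac{Cm\sqrt k}{n}. \tag{2.3}$$

*Consequently, the following statements hold.*

*(a) For every measurand with $d\le1$ and every $\theta$,*
$$\mathbb E_\theta\, d(f(\theta'),f(\theta))\le 2R_m(f)+\Delta .$$

*(b) Suppose that an estimator from $m$ observations is within $\epsilon$ of $f(\theta)$ with probability at least $1-\delta$, for every $\theta$. Then, for every $\theta$,*
$$\mathbb P_\theta\big(d(f(\theta'),f(\theta))>2\epsilon\big)\le2\delta+\Delta .$$

*(c) Suppose that a test on $m$ observations separates the Borel sets $H_0,H_1\subset\Theta$ with both error probabilities at most $\delta$. Then $\mathbb P_\theta(\theta'\in H_1)\le2\delta+\Delta$ for every $\theta\in H_0$.*

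In the next theorem, $\theta'$ is drawn from an arbitrary Markov kernel. This covers all posteriors, including those of hierarchical or data-dependent priors, as well as fiducial distributions and point estimates.

**Theorem 2.** *In any log-concave exponential family, let $\theta'\in\Theta$ be drawn from any Markov kernel applied to $n\ge1$ observations, and let $0<\eta<1$. There are $\theta_0\in\Theta$ and a measurand $f:\Theta\to[0,1]$ such that*

$$f(\theta_0)=0,\qquad \mathbb P_{\theta_0}\big(f(\theta')=1\big)\ge1-\eta,$$

*although $R_m(f)\le\eta$ for every $m\ge C\eta^{-4}(1+n/\sqrt k)$.*

To compare the theorems, require that the expected posterior error be at most $2R_m(f)+1/2$, for all $\theta$ and all measurands with $d\le 1$. The Jeffreys prior meets this requirement when $n\ge Cm\sqrt k$. By Theorem 2 with $\eta=1/8$, no prior meets it when $m\ge C$ and $n\le m\sqrt k/C$.

### 2.3 Known inequalities

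For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and scalar product. We use two results of Letwin (2026), which extend the thin-shell theorem [Klartag and Lehec 2025; Chen and Klartag 2026].

The first is his Theorem 1.2. If $Y$ is log-concave with mean zero and covariance $I$, then every symmetric matrix $A$ satisfies

$$\operatorname{Var}(Y^TAY)\le8\|A\|^2. \tag{2.4}$$

The second is his Theorem 2.5, on the Stein kernel of Fathi (2019). Suppose also that $Y$ has bounded support, and that its log-density extends smoothly and concavely to a neighbourhood of that support. Then there is a symmetric matrix field $\tau$ such that

$$E[Y\cdot w(Y)]=E\operatorname{Tr}(\tau\nabla w),\qquad E\operatorname{Tr}(A\tau A\tau)\le2\|A\|^2$$

for all smooth vector fields $w$ and symmetric $A$.

We need the following consequence. Let $V$ be log-concave with mean $a$ and covariance $\Sigma$, and supported in a closed ball near which $G$ is smooth. Then

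$$|EG(V)-G(a)|\le\|\Sigma\|\,\sup_{\rm ball}\|\nabla^2G\|. \tag{2.5}$$

Indeed, in the regular case, write $V=a+\Sigma^{1/2}Y$. Then

$$EG(V)-G(a)=\int_0^1 s\,E\big\langle\Sigma^{1/2}\tau\Sigma^{1/2},\nabla^2G(a+s(V-a))\big\rangle\,ds,$$

and the Cauchy–Schwarz inequality applies. In general, convolve with a small Gaussian, condition on the ball, and pass to the limit.

We also use the inequality of Brascamp and Lieb (1976). For a density $e^{-W}$ on an open convex set, with $\nabla^2W>0$, every smooth square-integrable $F$ satisfies

$$\operatorname{Var}F\le E[\nabla F^T(\nabla^2W)^{-1}\nabla F].$$

Finally, linear images and independent sums preserve log-concavity. A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$, and is at least its mean with probability at least $1/e$ [Lovász and Vempala 2007].

## 3. Information geometry

The *standard coordinates* at $\mu$ are given by $y\mapsto J(\mu)^{-1/2}(y-\mu)$, with the natural parameter shifted to zero. At that point, the mean is zero and $J=I$. For a vector $v$ and a smooth function $G$ of the mean, set

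$$|v|_\mu=|J^{-1/2}v|,\qquad|\nabla G|_\mu=|J^{1/2}\nabla_\mu G|,\qquad\|\nabla^2G\|_\mu=\|J^{1/2}(\nabla_\mu^2G)J^{1/2}\|.$$

These are the ordinary norms in standard coordinates. Let

$$\|G\|_*=\sup_{\mu\in\mathcal M}\max\{|G|,\ |\nabla G|_\mu,\ \|\nabla^2G\|_\mu\}.$$

In standard coordinates, define the third and fourth cumulants by

$$T_v=E[(v\cdot Y)YY^T],\qquad T_i=T_{e_i},\qquad T[A]=E[(Y^TAY)Y],$$

$$\langle K[A],A'\rangle=\operatorname{Cov}(Y^TAY,Y^TA'Y)-2\langle A,A'\rangle,$$

where $A$ and $A'$ are symmetric. At the point with mean $v$, Taylor expansion gives

$$\theta=v-\tfrac12T[vv^T]+O(|v|^3),\qquad J=I+T_\theta+\tfrac12K[\theta\theta^T]+O(|v|^3). \tag{3.1}$$

**Lemma 1.** *For symmetric $A$ and positive semidefinite $B$,*

$$|T[A]|\le\sqrt8\,\|A\|,\qquad\|T_v\|\le\sqrt8\,|v|,\qquad\|K[A]\|\le6\|A\|, \tag{3.2}$$

$$\Big\|\sum_{i,j}A_{ij}T_iT_j\Big\|\le8\|A\|,\qquad\sum_i\|B^{1/2}T_iB^{1/2}\|^2\le8\|B\|^2. \tag{3.3}$$

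*Moreover, if $|v|_\mu\le1/8$, then $\mu+v\in\mathcal M$ and $J(\mu+v)^{-1}\le2J(\mu)^{-1}$.*

*Proof.* The first two bounds follow from $v\cdot T[A]=\langle T_v,A\rangle=\operatorname{Cov}(v\cdot Y,Y^TAY)$ and (2.4). Also by (2.4), the self-adjoint operator $K$ has its spectrum in $[-2,6]$.

Since $v^T(\sum_iT_i^2)v=\|T_v\|^2$, we have $\sum_iT_i^2\le8I$. Use an eigenbasis of $A$, with eigenvalues $a_i$. The numbers $\operatorname{Tr}(T_i^2T_j^2)$ are non-negative, so

$$\Big\|\sum_ia_iT_i^2\Big\|^2\le\sum_ia_i^2\sum_j\operatorname{Tr}(T_i^2T_j^2)\le64\|A\|^2.$$

The second bound in (3.3) follows from $\operatorname{Tr}(BT_iBT_i)\le\operatorname{Tr}(B^2T_i^2)$.

Let $u$ be a unit vector, and suppose that $\xi=u\cdot Y\le r$ almost surely. Then

$$0\le E(r-\xi)(\xi+1/r)^2=r-1/r-E\xi^3\le r-1/r+\sqrt8,$$

so $r>1/4$. Hence $\mathcal M$ contains the closed ball of radius $1/8$.

Put $s(t)=|v|_{\mu+tv}$. By (3.1) and (3.2), every $w\neq0$ satisfies $|\partial_t\log|w|^2_{\mu+tv}|\le\sqrt8\,s(t)$. Taking $w=v$ gives $|s'|\le\sqrt2s^2$, so $s\le1/6$ on $[0,1]$. The last claim follows because $\sqrt8/6<\log2$. ∎

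The last step is the usual self-concordance argument [see Bubeck and Eldan 2015].

**Lemma 2.** *(a) If $0\le\varphi\le1$ is a function of $m$ observations, then $G(\mu)=\int\varphi\,dP_\mu^m$ satisfies $\|G\|_*\le6m$.*

*(b) In the standard coordinates at a fixed point, let $\Phi(\mu)=\|J(\mu)^{-1}-I\|^2$. Then $G_0=\Phi/(k+\Phi)$ satisfies $\|G_0\|_*\le C$.*

*Proof.* (a) Work in standard coordinates, and let $S=Y_1+\dots+Y_m$. Expanding the likelihood ratio with (3.1) gives

$$\nabla G=E[\varphi S],\qquad\langle\nabla^2G,A\rangle=E\big[\varphi\,(S^TAS-m\operatorname{Tr}A-T[A]\cdot S)\big].$$

Here $\operatorname{Cov}S=mI$ and

$$\operatorname{Var}(S^TAS)=m\operatorname{Var}(Y^TAY)+2m(m-1)\|A\|^2\le8m^2\|A\|^2.$$

The Cauchy–Schwarz inequality proves (a).

(b) Fix $\mu$ and put $B=J(\mu)^{-1}$. Let $H$ be the inverse information in the standard coordinates at $\mu$, so that $\Phi=\|B^{1/2}HB^{1/2}-I\|^2$. By (3.1), the derivatives at $\mu$ with respect to the standardized mean are

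$$\partial_iH=-T_i,\qquad H''[A]:=\sum_{i,j}A_{ij}\partial_i\partial_jH=2\sum_{i,j}A_{ij}T_iT_j-K[A]+T_{T[A]}.$$

Lemma 1 gives $\|H''[A]\|\le30\|A\|$. Moreover,

$$\nabla\Phi=-2T[B^2-B],\qquad\langle\nabla^2\Phi,A\rangle=2\langle B^2-B,H''[A]\rangle+2\sum_{i,j}A_{ij}\operatorname{Tr}(BT_iBT_j).$$

The matrix with entries $\operatorname{Tr}(BT_iBT_j)$ is a Gram matrix. Its norm is therefore at most its trace, which is at most $8\|B\|^2$. Also, $\|B\|^2\le2(k+\Phi)$ and $\|B^2-B\|\le\|B\|\sqrt\Phi$. Hence $|\nabla\Phi|_\mu$ and $\|\nabla^2\Phi\|_\mu$ are at most $C(k+\Phi)$. Differentiating $G_0=1-k/(k+\Phi)$ completes the proof. ∎

**Lemma 3.** *In the standard coordinates at a point, let $V\in\mathcal M$ be log-concave with mean $a$ and covariance $\Sigma$. Put $r_0=1/32$. If $\|G\|_*\le1$, then*

$$|EG(V)-G(0)-a\cdot\nabla G(0)|\le C\big(|a|^2+\|\Sigma\|+\mathbf 1\{\operatorname{Tr}\Sigma>r_0^2\}\big). \tag{3.4}$$

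*Proof.* The left side is at most $2+|a|$, so we may assume that $|a|\le r_0$ and $\operatorname{Tr}\Sigma\le r_0^2$.

Let $p=P(|V|>1/8)$. On this event $|V-a|^2>9r_0^2$, so $p\le1/9$ by Markov's inequality. By (2.4), $\operatorname{Var}|V-a|^2\le8\|\Sigma\|^2$. Chebyshev's inequality then gives $p\le C\|\Sigma\|^2\le C\|\Sigma\|$.

Let $V'$ be $V$ conditioned on $|V|\le1/8$. It is log-concave, with covariance at most $2\Sigma$. Its mean $a'$ satisfies $|a'-a|\le2(p\|\Sigma\|)^{1/2}\le C\|\Sigma\|$. On the ball, Lemma 1 gives $|\nabla G|\le\sqrt2$ and $\|\nabla^2G\|\le2$. Using (2.5), each of

$$|EG(V)-EG(V')|,\qquad|EG(V')-G(a')|,\qquad|G(a')-G(a)|$$

is at most $C\|\Sigma\|$. Finally, $|G(a)-G(0)-a\cdot\nabla G(0)|\le|a|^2$. ∎

A direct Taylor bound would have $\operatorname{Tr}\Sigma$ in place of $\|\Sigma\|$. This difference turns $k$ into $\sqrt k$.

## 4. Covariant priors

We join the true parameter to the sample mean by one random walk, and the sample mean to a posterior draw by another. Lemma 3 is applied to each step.

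### 4.1 From the parameter to the sample mean

**Lemma 4.** *Let $\bar Y$ be the mean of $n\ge64\sqrt k$ observations from $P_\mu$. Then*

$$|EG(\bar Y)-G(\mu)|\le C\|G\|_*\sqrt k/n.$$

*Proof.* Use standard coordinates at $\mu$, and put $x_j=(Y_1+\dots+Y_j)/n$ for $0\le j\le n$. These points lie in $\mathcal M$ by convexity. As in stochastic localization [Eldan 2013], we stop when the covariance has changed too much. Let $\sigma$ be the first $j$ with $\Phi(x_j)>k$, or $n$ if there is none.

For $j<\sigma$, the matrix $B=J(x_j)^{-1}$ has $\|B\|\le2\sqrt k$ and $\operatorname{Tr}B\le2k$. Given the past, and in the standard coordinates at $x_j$, the next point is log-concave with mean zero and covariance $B/n^2$. The trace of this covariance is below $r_0^2$. Summing (3.4) over the steps gives

$$|EG(x_\sigma)-G(0)|\le C\|G\|_*\sqrt k/n. \tag{4.1}$$

Apply (4.1) to $G_0$. This function vanishes at zero, and $G_0(x_\sigma)\ge1/2$ when $\sigma<n$. Hence $P(\sigma<n)\le C\sqrt k/n$, and $x_\sigma$ can be replaced by $x_n=\bar Y$ in (4.1). ∎

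### 4.2 The posterior distribution

Put $U=\alpha\log\det J$. For $x\in\mathcal M$ and real $N\ge C\sqrt k$, define

$$\Pi_{N,x}(d\theta)\propto e^{-ND+U}d\theta,\qquad D=\psi(\theta)-\theta\cdot x-\min_{\vartheta}\{\psi(\vartheta)-\vartheta\cdot x\}.$$

The posterior in Theorem 1 is $\Pi_{n,\bar Y}$. In the standard coordinates at any point, the derivatives of $U$ with respect to the natural parameter satisfy

$$\nabla U=\alpha T[I],\qquad|T[I]|\le\sqrt{8k},\qquad v^T(\nabla^2U)v=\alpha\big(v^TK[I]v-\|T_v\|^2\big)\le6\sqrt k\,|v|^2. \tag{4.2}$$

**Integrability.** Use standard coordinates at $x$, so that $D=\psi$. For $\theta\ne0$, put $\lambda(t)=(\theta^TJ(t\theta)\theta)^{-1/2}$. Then $|\lambda'|\le\sqrt2$ by (3.2). The Fisher length $L$ of the segment from $0$ to $\theta$, and the function $D$, are

$$L=\int_0^1\frac{dt}{\lambda},\qquad D=\int_0^1\frac{1-t}{\lambda^2}\,dt.$$

The part of the segment where $1-t\le\lambda(1)/4$ contributes at most one to $L$. Elsewhere, $\lambda(t)\le6(1-t)$. Thus $L\le1+6D$. Integrating (3.2) and (4.2) along the segment gives

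$$e^{-3L}I\le J\le e^{3L}I,\qquad|\mu|\le Le^{2L},\qquad|U(\theta)-U(0)|\le\sqrt{8k}\,L.$$

The convex function $D$ has compact sublevel sets in $\Theta$ and grows at least linearly. For $N\ge C\sqrt k$, the posterior density is $O(e^{-ND/2})$, so it is proper. Every function and vector field used below is $O(e^{CD})$, together with its first derivatives, where the constant in the exponent is absolute. The required moments are therefore finite, and integration by parts is justified by cutoffs of the form $\chi(D/R)$.

**A variance bound and an identity.** In this subsection, $E$ refers to $\Pi_{N,x}$. By (4.2), $\nabla_\theta^2(ND-U)\ge NJ/2$. The Brascamp–Lieb inequality gives

$$\operatorname{Var}F\le\frac2N\,E|\nabla F|_\mu^2. \tag{4.3}$$

For a vector field $Z$ in the natural coordinates, integration by parts gives

$$N\,E[Z\cdot(\mu-x)]=E[\operatorname{div}Z+Z\cdot\nabla U]. \tag{4.4}$$

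For $z\in\mathbb R^k$, put $Z_z=J^{-1}(\mu-z)$ and $\rho_z=|\mu-z|_\mu$. In the standard coordinates at the point of evaluation, $|Z_z|=\rho_z$ and

$$\operatorname{div}Z_z+Z_z\cdot\nabla U=k-(1-\alpha)\,T[I]\cdot Z_z. \tag{4.5}$$

Taking $z=x$ yields $N E\rho_x^2\le k+\sqrt{8k}\,E\rho_x\le5k+E\rho_x^2/2$. Therefore

$$E\rho_x^2\le10k/N,\qquad\text{and}\qquad E\rho_x^2=k/N\ \text{ when }\alpha=1. \tag{4.6}$$

**The posterior bias.** Define

$$\varepsilon(N)=\sup_{x\in\mathcal M}\ \sup_{\|G\|_*\le1}|EG(\mu)-G(x)|.$$

If $\|G\|_*\le1$, then $|G(\mu)-G(x)|\le16\rho_x$. This follows from Lemma 1 when $\rho_x\le1/8$, and from $|G|\le1$ otherwise. Also, $\partial_NEG=-\operatorname{Cov}(G,D)$ and $|\nabla D|_\mu=\rho_x$. Hence (4.3) and (4.6) give

$$\varepsilon(N)\le C\sqrt{k/N},\qquad\varepsilon(N)\le\varepsilon(N+1)+7\sqrt k/N. \tag{4.7}$$

The first bound is useless when $N<k$, but it starts an induction. The induction rests on the fact that a small bias forces the information to be bounded on average.

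**Lemma 5.** *Let $N\ge C\sqrt k$ and $\varepsilon(N)\le1/24$. In the standard coordinates at any $x$,*

$$EJ\le CI,\qquad E\|J\|^2\le Ck,\qquad\operatorname{Var}(\operatorname{Tr}J)\le Ck/N,$$

$$|E\mu|\le C\sqrt k/N,\qquad E|\mu|^2\le Ck/N.$$

*Proof.* Fix a unit vector $v$, and put $G(\mu)=P_\mu(|v\cdot Y|\le2)$ and $F=(v^TJv)^{1/2}$. Chebyshev's inequality gives $G(x)\ge3/4$. Since $\|G\|_*\le6$, it follows that $EG\ge1/2$. The density bound of section 2.3 gives $G\le4/F$, and so $\Pi_{N,x}(F\le16)\ge1/4$. In particular,

$$(EF-16)_+^2\le4\operatorname{Var}F.$$

By (3.2), $|\nabla F|_\mu\le\sqrt2F$. Using (4.3),

$$EF^2\le512+9\operatorname{Var}F\le512+\frac{36}{N}EF^2.$$

This proves $EJ\le CI$.

The derivatives of $J$ along the standard directions at $\mu$ are $J^{1/2}T_iJ^{1/2}$. Apply (4.3) to the entries of $J$ and use (3.3). Then apply it to $\operatorname{Tr}J$, whose gradient is $T[J]$. The results are

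$$E\|J\|^2\le\|EJ\|^2+\frac{16}NE\|J\|^2,\qquad\operatorname{Var}(\operatorname{Tr}J)\le\frac{16}NE\|J\|^2,$$

which give the second and third claims.

Finally, (4.4) with $Z=v$ gives $N|E(v\cdot\mu)|\le\sqrt{8k}\,EF$, while (4.3) gives $\operatorname{Var}(v\cdot\mu)\le2EF^2/N$. These prove the last two claims. ∎

**Lemma 6.** *For all integers $n\ge C\sqrt k$, we have $\varepsilon(n)\le C\sqrt k/n$.*

*Proof.* Suppose first that

$$\varepsilon(N)\le1/24\qquad\text{for all integers }N\ge n. \tag{4.8}$$

We represent a posterior draw by future observations [Doob 1949; Fong et al. 2023]. Draw $\theta'$ from $\Pi_{n,x}$, and then draw $Y_{n+1},Y_{n+2},\dots$ independently from $P_{\theta'}$. Set

$$x_n=x,\qquad x_{N+1}=x_N+\frac{Y_{N+1}-x_N}{N+1}.$$

By the law of large numbers, $x_N\to\mu(\theta')$ almost surely. By the Bayes theorem, the law of $\theta'$ given $Y_{n+1},\dots,Y_N$ is $\Pi_{N,x_N}$.

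Condition on these observations and on $\theta'$. In the standard coordinates at $x_N$, the point $x_{N+1}$ is log-concave, with mean $\mu(\theta')/(N+1)$ and covariance $J(\theta')/(N+1)^2$. Apply (3.4), and average over $\theta'$. For $\|G\|_*\le1$, the conditional mean of $G(x_{N+1})-G(x_N)$ is at most, in absolute value,

$$\frac{|E\mu|}{N}+C\left(\frac{E|\mu|^2+E\|J\|}{N^2}+\Pi_{N,x_N}(\operatorname{Tr}J>r_0^2N^2)\right).$$

By Lemma 5, $E\operatorname{Tr}J\le r_0^2N^2/2$ when $N\ge C\sqrt k$. Chebyshev's inequality then bounds the last probability by $Ck/N^5$. The whole expression is at most $C\sqrt k/N^2$. Summing over $N$ and using bounded convergence, we find that (4.8) implies

$$\varepsilon(n)\le C_1\sqrt k/n \tag{4.9}$$

for an absolute constant $C_1$.

By the first part of (4.7), condition (4.8) holds for all sufficiently large $n$. If it holds for $n+1$, then (4.9) and the second part of (4.7) give $\varepsilon(n)\le(C_1+7)\sqrt k/n$. This is at most $1/24$ when $n\ge24(C_1+7)\sqrt k$. Downward induction proves (4.8), and hence (4.9), for every $n\ge C\sqrt k$. ∎

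### 4.3 Proof of Theorem 1

Lemmas 4 and 6 give

$$|\mathbb E_\theta G(\mu(\theta'))-G(\mu(\theta))|\le C\|G\|_*\sqrt k/n .$$

Together with Lemma 2(a), this proves (2.3).

Draw a replicate $Y'$ from $P_{\theta'}^m$. For any estimator $\hat f$,

$$d(f(\theta'),f(\theta))\le d(f(\theta'),\hat f(Y'))+d(\hat f(Y'),f(\theta)).$$

Given $\theta'$, the first term is the error of $\hat f$ at the parameter $\theta'$. By (2.3), the law of the second is within $\Delta$, in total variation, of the law of its error at $\theta$. This proves (a) and (b).

For (c), apply the test to $Y'$. It rejects $H_0$ with probability at most $\delta+\Delta$. The probability that it accepts $H_0$ while $\theta'\in H_1$ is at most $\delta$. ∎

## 5. Arbitrary priors

This section proves Theorem 2. We first show that, for some true parameter, $\theta'$ is usually at a distance of order at least $\sqrt{k/(n+\sqrt k)}$ from it. We then detect this distance with few observations.

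**The distance cannot be avoided.** Consider $\Pi_{N,x}$ with $\alpha=1$. Fix $z\in\mathcal M$ and $r>0$, and put $s=(r^2+\rho_z^2)^{1/2}$. In standard coordinates,

$$Z_z\cdot\nabla\rho_z^2=2\rho_z^2-Z_z^TT_{Z_z}Z_z\le2\rho_z^2+\sqrt8\,\rho_z^3.$$

By (4.5), the field $Z=Z_z/s$ therefore satisfies

$$\operatorname{div}Z+Z\cdot\nabla U\ge\frac ks-\frac{\rho_z^2}{s^3}-\sqrt2\ge\frac{kr^2}{s^3}-\sqrt2.$$

On the other hand, $N E[Z\cdot(\mu-x)]\le NE\rho_x\le\sqrt{kN}$ by (4.6). Since $r^2/s^3\ge1/(2^{3/2}r)$ where $\rho_z\le r$, identity (4.4) gives

$$\Pi_{N,x}(\rho_z\le r)\le6r\sqrt{N/k}. \tag{5.1}$$

Now draw the true parameter from the proper distribution $\Pi_{N_0,x_0}$, where $N_0=\lceil C\sqrt k\rceil$ and $x_0$ is arbitrary. Given the $n$ observations and $\theta'$, its law is $\Pi_{N,x}$ for $N=N_0+n$ and some $x\in\mathcal M$. Take $z=\mu(\theta')$ and $r=(\eta/6)\sqrt{k/N}$ in (5.1), and average. There is then a parameter $\theta_0$, with mean $\mu_0$, such that

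$$\mathbb P_{\theta_0}\big(|\mu(\theta')-\mu_0|_{\mu_0}>r\big)\ge1-\eta. \tag{5.2}$$

**The distance can be detected.** Use standard coordinates at $\mu_0$, and put $b=\lceil5\sqrt k/r^2\rceil$. Let $\Lambda$ be the scalar product of the means of two independent samples of size $b$, and put

$$g(\theta)=P_\theta^{2b}(\Lambda>r^2).$$

At $\theta_0$ we have $E\Lambda^2=k/b^2$, so $g(\theta_0)\le1/25$.

At a parameter with $|\mu|>r$, write the two sample means as $\mu+\xi_1$ and $\mu+\xi_2$. Then

$$\Lambda=|\mu|^2+\mu\cdot\xi_1+(\mu+\xi_1)\cdot\xi_2.$$

The second term is non-negative with probability at least $1/e$. Given $\xi_1$, so is the third. Hence $g\ge e^{-2}>1/8$.

Let $f$ be $12(g-1/25)$, truncated to $[0,1]$. Then $f(\theta_0)=0$, and $f=1$ wherever $|\mu|>r$. Thus (5.2) is the required posterior statement.

The frequency of $\{\Lambda>r^2\}$ in $\ell$ independent blocks estimates $g$ with standard deviation at most $1/(2\sqrt\ell)$, at every parameter. Hence $R_{2b\ell}(f)\le6/\sqrt\ell$. For $\ell=\lceil36/\eta^2\rceil$, this is at most $\eta$, and

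$$2b\ell\le C\eta^{-4}(1+n/\sqrt k).$$

This proves Theorem 2. ∎

## 6. Paradox analyses

### 6.1 Stein paradox

**Problem statement.** For $Y\sim N(\mu,I)$, the Jeffreys prior is uniform and its posterior overestimates $|\mu|^2$. Mana and Palmisano (2015) correct this with a hierarchical prior. We compare the two priors over all measurands.

**Solution.** Under the uniform prior, the mean of $m$ replicates has the law $N(\mu,(1/m+2/n)I)$. The left side of (2.3) is thus of order $\min(1,m\sqrt k/n)$, and the rate in Theorem 1 is attained.

Apply the hierarchical prior to $X=\sqrt n\,\bar Y$. The components of $\sqrt n\,\mu$ are independent $N(b,a^2)$ variables, and the hyper-prior is proportional to $a(1+a^2)^{-3/2}$. If $s^2$ is the empirical variance of the $X_i$, the posterior density of $\beta=1/(1+a^2)$ is proportional to

$$\beta^{k/2-1}e^{-\beta ks^2/2},\qquad 0<\beta<1.$$

Take $\mu=\sqrt{k/n}\,u$, where $u$ is a unit vector whose components sum to zero. As $k\to\infty$, both $s^2\to2$ and $\beta\to1/2$ in probability. A posterior draw $\mu'$ satisfies

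$$\sqrt n\,u\cdot\mu'=(1-\beta)\,u\cdot X+O_P(1)=(1/2+o_P(1))\sqrt k.$$

The posterior error for the measurand $u\cdot\mu$ is therefore about $\frac12\sqrt{k/n}$, whereas $m$ observations give an error of $m^{-1/2}$. To match them, this prior needs $n$ of order $mk$. Correcting one measurand has raised the overall cost from $\sqrt k$ to at least order $k$.

### 6.2 Neyman–Scott paradox

**Problem statement.** One observation consists of $p\ge2$ pairs of Gaussian measurements, each pair having its own mean and all having variance $\zeta$. With $n$ observations and large $p$, the Jeffreys posterior of $\zeta$ has a relative bias of about $1/(2n)$. A single observation estimates $\zeta$ with relative standard deviation $\sqrt{2/p}$. So $n$ must be at least of order $\sqrt p$ before the posterior catches up.

**Solution.** Let $z_i$ be the sum of the $i$-th pair divided by $\sqrt2$, and let $s$ be the total sum of squares. The sufficient statistic $(z,s)$ has the form (2.1), with $k=p+1$ and

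$$h(z,s)=(s-|z|^2)^{p/2-1}\,\mathbf 1\{s>|z|^2\},$$

which is log-concave. By Theorem 1, the order $\sqrt p$ is also sufficient, and for every measurand at once. The classical paradox is therefore as severe, in order of magnitude, as any that the Jeffreys prior can produce in a log-concave exponential family.

Averaging over the lower bound of $\zeta$, as Mana and Palmisano do, gives the prior density $1/\zeta$. This is (2.2) with $\alpha=1-1/(p+2)$. Unlike their Stein correction, it keeps the optimal overall cost.

### 6.3 Multinomial paradox

**Problem statement.** In a multinomial model with $k+1$ cells, the Jeffreys prior adds half a count to each cell, including the empty ones. This is an exponential family, but it has no log-concave density.

**Solution.** Let the probability of the first cell tend to one. A replicate then falls outside that cell with probability tending to $k/(2n+k+1)$, while a true observation almost never does. Thus (2.3) fails for $m=1$ and $\sqrt k\ll n\ll k$. Theorem 1 does not extend to all exponential families, and the multinomial paradox is more severe than the other two.

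## 7. Conclusions

For log-concave exponential families, the loss caused by using one prior for all measurands has been determined up to absolute constants.

- The Jeffreys posterior from $n\ge C\sqrt k$ observations matches every estimator from $m$ observations, up to a factor two and an additive error $Cm\sqrt k/n$.
- Every prior has a paradox of Stein's type at this scale. Hierarchical modelling can change the measurand affected, but cannot remove them all.
- The cost of an unspecified measurand is a factor of order $\sqrt k$ in the sample size, and all the covariant priors (2.2) attain it.

These results concern the accuracy of the posterior. They do not assert exact coverage of credible intervals, and they do not supply the proper priors needed to compute a marginal likelihood.

## References

Acharya, J., Das, H., Orlitsky, A., and Suresh, A. T. (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *Proc. ICML*.

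Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Balch, M. S., Martin, R., and Ferson, S. (2019). Satellite conjunction analysis and the false confidence theorem. *Proc. R. Soc. A* 475.

Belloni, A. and Chernozhukov, V. (2014). Posterior inference in curved exponential families under increasing dimensions. *Econometrics J.* 17.

Berger, J. O., Bernardo, J. M., and Sun, D. (2015). Overall objective priors. *Bayesian Anal.* 10.

Bernardo, J. M. (1979). Reference posterior distributions for Bayesian inference. *J. R. Stat. Soc. B* 41.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. IMS.

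Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *Proc. COLT*.

Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* 47.

Fong, E., Holmes, C., and Walker, S. G. (2023). Martingale posterior distributions. *J. R. Stat. Soc. B* 85.

Hartigan, J. (1964). Invariant prior distributions. *Ann. Math. Statist.* 35.

Jeffreys, H. (1946). An invariant form for the prior probability in estimation problems. *Proc. R. Soc. A* 186.

Katsevich, A. (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

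Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Koltchinskii, V. and Wahl, M. (2021). Functional estimation in log-concave location families. arXiv:2108.00263.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30.

Mana, G. and Palmisano, C. (2015). Covariant priors and model uncertainty. arXiv:1512.05171.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Ritov, Y., Bickel, P. J., Gamst, A. C., and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29.

Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. *Ann. Math. Statist.* 30.

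Takeuchi, J. and Amari, S. (2005). α-parallel prior and its properties. *IEEE Trans. Inform. Theory* 51.
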